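# Limits of First Order Analysis in Capacitated Stochastic Inventory Control: A Doubly Exponential Lower Bound for Three Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheung and Simchi-Levi showed that, in single-product capacitated inventory control, polynomially many demand samples determine the derivatives of the cost-to-go functions to any given accuracy, whatever the demand distributions. They asked whether this first order analysis is valid for other dynamic programs. We determine where it stops when several divisible products share the capacity, with demands that are independent but not identically distributed over $T$ periods.

For two products, the polynomial bound persists. For three products, estimating the value of one more unit of stock to within a small fixed fraction of its range requires $2^{2^{\Omega(T)}}$ samples. This holds for every estimator, even with unit costs, a constant capacity and independent products. Sample Average Approximation achieves $2^{2^{O(T)}}$.

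If the three products may have correlated demands, we prove two further results. For arbitrarily large $\bar D$, instances with integer data at most $\bar D$ and $O(\log\log\bar D)$ periods require $\bar D^2/\mathrm{polylog}\,\bar D$ samples. With known distributions, approximating the value of a unit within an additive error of 1 is $\#\mathbf P$-hard. Our lower bounds concern marginal values, not the learning of near-optimal policies.

## 1 Introduction

We consider a decision maker who replenishes several products from one facility over a finite horizon. In each period she divides a limited capacity among the products, observes their demands, and pays linear holding and backlog costs. She knows the demand distributions only through samples. A basic quantity in this problem is the *marginal value* of stock, the change in optimal expected cost caused by one more unit of a product. It tells her what to pay for an outside unit and what to charge for a special order.

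For one product, Cheung and Simchi-Levi [CS19] base their approximation schemes on marginal values. The number of samples needed to estimate a cost-to-go function grows with the size of the demands. Its derivative, however, is bounded, and the minimization in the Bellman equation does not enlarge errors in the derivative. As a result, the Sample Average Approximation (SAA) method estimates all derivatives from polynomially many samples, with no dependence on the distributions. The conclusion of [CS19] names the validity of this stability property in other models as an obstacle to extending their results.

In this paper, we show that the property holds when two products share the capacity and fails when three do. With three products, a single minimization can multiply the error in the derivatives by a factor doubly exponential in the horizon. No estimator avoids this effect. In the worst case, estimating a marginal value takes nearly as many samples as estimating two total costs and subtracting.

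### 1.1 Literature Review

The first order approach to multi-period data-driven inventory control is due to Levi et al. [LRS07] without capacities, and to [CS19] with capacities. The lower bound in [CS19] is for one period. For one uncapacitated product with bounded demand, Xie et al. [XMX24] prove horizon-free bounds on the average cost error. Qin et al. [QSZ26] prove matching lower bounds, cubic in $T$ for additive error in total cost, and show that valuation can be harder than control. To our knowledge, no superpolynomial sample lower bound was known for marginal values in an inventory model with linear costs and independent periods.

The shared capacity model goes back to Evans [Eva67]; see also [DA98], and [Che04] for two products. The role of three dimensions parallels a fact of discrete convex analysis: in three or more dimensions, sums of $M^\natural$-convex functions need not be $M^\natural$-convex [Mur03].

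Uniform convergence of empirical subdifferentials is studied by Ruan [Rua24] and by Tian and Royset [TR25, TR26]. The examples of [TR25] show that it can fail for bivariate random convex functions. There, the sample average fails at points that depend on the data. Our lower bound holds at one fixed state and for every estimator, in a model where uniform convergence does hold. As in [TR26], we measure first order error by the Lipschitz constant of a difference.

The closest precedent for our growth rate is due to Hunkenschröder et al. [HKK+24]. They fold an exponentially long chain of equations into a multi-stage matrix and obtain doubly exponential Graver basis elements. Their matrix is designed for this purpose. In our setting the constraints and costs are fixed, and only the demand distributions can be chosen.

### 1.2 Our Approach

We build the instance backward in time and keep track of a few kinks of the cost-to-go function. Taking an expectation can superimpose two kinks, and an optimal order then merges them into a kink in a new direction. With three products, these operations multiply slopes, as in the classical ruler constructions of von Staudt.

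Five periods square a slope. Repeated squaring gives a state at which one extra unit of product 1 is best met by ordering $M$ extra units of product 2, where $M$ is doubly exponential. An error of $1/M$ in the marginal cost of product 2 is then a unit error in the marginal value of product 1. Squaring weakens the kink, so we add a second phase that restores its strength.

For the upper bounds, we apply the sensitivity and proximity arguments of Cook et al. [CGST86] to the conjugates of the cost-to-go functions. This gives multi-product versions of the stability theorem and of the sparsification in [CS19].

In §2 we state the model and the results. In §3 we construct the hard instances, in §4 we analyze SAA, and in §5 we conclude. The proofs are in the Appendix.

## 2 Problem Model and Our Contributions

### 2.1 The Data-driven Model with a Shared Capacity

There are $d$ products and $T$ periods. We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. In period $t$, the decision maker does the following.

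1. She observes the inventory $x_t\in\mathbb R^d$.
2. She orders $q_t\in K_t=\{q\ge0:\mathbf 1\cdot q\le B_t\}$, where $B_t<\infty$.
3. She observes the demand $D_t\in\mathbb R^d_+$ and moves to $x_{t+1}=x_t+q_t-D_t$.
4. She pays $c_t(x_{t+1})$, where $c_t(x)=\sum_i h_{t,i}x_i^++b_{t,i}(-x_i)^+$ and $h_{t,i},b_{t,i}>0$.

The vectors $D_1,\dots,D_T$ are independent, have finite means, and are accessed through independent samples. With $V_{T+1}=0$, the Bellman equations are

$$W_t=c_t+V_{t+1},\qquad U_t(y)=\mathbb E\,W_t(y-D_t),\qquad V_t(x)=\min_{q\in K_t}U_t(x+q).$$

All these functions are convex. The SAA functions $\hat W_t,\hat U_t,\hat V_t$ use the empirical distribution of $N$ samples in each period.

### 2.2 Marginal Values

The marginal value of product 1 at the starting inventory $x$ is

$$\mathrm{MV}(x)=V_1(x+e_1)-V_1(x).$$

Let $\Lambda=\max_i\sum_t(h_{t,i}+b_{t,i})$. Lipschitz constants refer to the $\ell_1$ norm unless stated otherwise. For $d=1$, [CS19] establish three facts (we use the numbering of the authors' manuscript).

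- **(F1)** If $\hat U_t-U_t$ is $\eta$-Lipschitz, then so is $\hat V_t-V_t$ (Theorem 3.8).
- **(F2)** With $O(\Lambda^2T^2\gamma^{-2}\log(T/\delta))$ samples per period, these differences are $\gamma$-Lipschitz with probability at least $1-\delta$ (Lemma 3.5). In particular, SAA estimates $\mathrm{MV}$ within $\gamma$.
- **(F3)** Rounding the derivatives yields estimates of this accuracy in time polynomial in the input size and $\Lambda/\gamma$ (§4).

We call an instance *plain* if it has three products, all holding and backlog costs equal 1, the capacity is the same in every period, and the demands have finite support. In a plain instance, $|\mathrm{MV}(x)|\le T$.

### 2.3 Main Results

Our main result shows that (F2) fails for three products, for every estimator.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large $T$, there are an integer $M\ge2^{2^{cT}}$, a point $x\in\mathbb Z^3$, and two plain $T$-period instances with integer demands and capacity that differ only in the probabilities of $D_1$. For $0<\delta<1/4$, any algorithm that estimates $\mathrm{MV}(x)$ within $cT$ with probability at least $1-\delta$ on both instances needs*

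$$M^2\ln\frac1{4\delta}$$

*samples of $D_1$. The instances can be chosen to satisfy either one of the following:*

*(A) all demands, the capacity and $\|x\|_\infty$ are at most $C^TM$;*

*(B) the demands of different products are independent.*

The constant $c$ is very small, and we have not tried to optimize it. The theorem extends to $d>3$ by adding products with no demand and no stock.

In case (A), put $\bar D=C^TM$. Then $T=O(\log\log\bar D)$, and the lower bound is $\bar D^2/(\log\bar D)^{O(1)}$. This is optimal up to logarithmic factors. Indeed, $|\hat V_1(x)-V_1(x)|$ is at most the sum over $t$ of the largest sampling error of $W_t(y-D_t)$ at a reachable $y$. Each such variable has range $O(T\bar D)$. Hoeffding's inequality on a net of reachable points shows that $\mathrm{poly}(T)\,\bar D^2\log(\bar D/\delta)$ samples give error 1.

Next, (F1) fails at short horizons and with explicit constants.

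**Theorem 2.2.** *Let $k\ge1$, $T=5k+6$ and $M=2^{2^k}$. There are $\eta>0$, a point $x$, and two plain $T$-period instances with the same capacity, such that:*

1. *the difference of their functions $U_1$ is $\eta$-Lipschitz, but their values of $\mathrm{MV}(x)$ differ by $M\eta$;*
2. *in each instance the optimal first orders at $x$ and at $x+e_1$ are unique, and the second exceeds the first by $Me_2$.*

Fact (F3) fails as well.

**Theorem 2.3.** *Given a plain instance with explicitly listed rational distributions and an integer point $x$, approximating $\mathrm{MV}(x)$ within an additive error of 1 is $\#\mathbf P$-hard under Turing reductions.*

Finally, three is the smallest number of products for which Theorem 2.1 can hold, and the doubly exponential form cannot be increased.

**Theorem 2.4.** *For each $d$ there is a constant $C_d$ with the following property. Let $\Gamma=1$ if $d\le2$, and $\Gamma=2^{2^{C_dT}}$ if $d\ge3$. Let $0<\gamma\le\Lambda$, $0<\delta\le1/2$, and*

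$$N\ge C_d\left(\frac{\Gamma\Lambda T}{\gamma}\right)^2\log\frac{2\Gamma\Lambda T}{\gamma\delta}.$$

*For every instance of §2.1, with probability at least $1-\delta$, all the functions $\hat V_t-V_t$ are $\gamma$-Lipschitz.*

## 3 A Construction with Three Products

We use capacity 4 throughout this section and rescale at the end. Let $K$ be the corresponding set of orders, and put $p=2^{-9}$ and $\omega=p^3$.

### 3.1 Tails and Hinges

A *tail* is a plain instance with capacity 4 and $n\ge0$ periods. If $V$ is its optimal cost, we write $W(x)=\|x\|_1+V(x)$ and $L=n+1$. Prepending a period with demand $D$ gives a new tail, with

$$U(y)=\mathbb E\,W(y-D),\qquad V'(x)=\min_{q\in K}U(x+q),\qquad W'=\|\cdot\|_1+V'.$$

The function $W$ is convex and polyhedral, and its subgradients lie in $[-L,L]^3$.

Let $H$ be an integer with $H\ge4+\sum_t(4+\max\|D_t\|_\infty)$. If $|x_i|\ge H$ for all $i$, then no inventory level changes sign under any policy. Hence, for each $\sigma\in\{\pm1\}^3$,

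$$W\text{ is affine with gradient }L\sigma\text{ on }\{x:\sigma_ix_i\ge H\text{ for all }i\}.\tag{3.1}$$

We call these eight sets the *far regions*.

**Definition 3.1.** A *hinge* of a convex function $F$ is a triple $(z,m,u)$, called its point, slope and vector, such that

$$F(z+w)\ge F(z)+m\cdot w+|u\cdot w|\qquad\text{for all }w\in\mathbb R^3,$$

with equality for all small $w$ orthogonal to $u$.

We run two variants together, one for each case of Theorem 2.1.

- In **Variant A**, demands and hinge points are integral, and "small" means $\|w\|_\infty\le1$.
- In **Variant B**, demands and hinge points are rational, and the products are independent. "Small" means $\|w\|_\infty\le\rho$ for some $\rho\in(0,1]$, which may shrink from one statement to the next.

Hinge vectors are always rational. A hinge of a tail is a hinge of its function $W$. We keep a list of at most ten hinges, and we enlarge $H$ so that $H\ge\|z\|_\infty+1$ for each of them.

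Both $m+u$ and $m-u$ are subgradients, so $\|u\|_\infty\le L$. A hinge remains a hinge if $u$ is multiplied by a number in $(0,1]$. We say that a hinge is *carried with factor $\varphi$* if the new tail has a hinge with vector $\varphi u$.

### 3.2 Combining Hinges through an Ordering Decision

The first lemma superimposes up to two hinges at one point and lets us choose the slope there. It also copies every listed hinge to a point where it is optimal to order nothing.

**Lemma 3.2.** *Let a tail have hinges $(z_j,m_j,u_j)$ for $1\le j\le r$, where $0\le r\le10$. Let $A$ be a set of at most two of these indices. There are points $y_0,\dots,y_r\ge3H\mathbf 1$ and demand distributions $\mathcal P_\mu$, for $\mu\in[-L/2,L/2]^3$, with a common finite support in $[2H,45H]^3$, such that:*

*(i) Under $\mathcal P_\mu$, for all $w$,*

$$U(y_0+w)\ge U(y_0)+\mu\cdot w+\omega\sum_{j\in A}|u_j\cdot w|,$$

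*with equality for all small $w$ orthogonal to every $u_j$ with $j\in A$.*

*(ii) Under $\mathcal P_\mu$, for each $j\ge1$, $U$ has a hinge $(y_j,\mu_j,\omega u_j)$ with $\mu_j\pm\omega u_j\ge0$.*

*(iii) $\mathrm{KL}(\mathcal P_\mu\|\mathcal P_{\mu'})\le25\|\mu-\mu'\|_\infty^2/L^2$.*

A suitable $\mu$ places the optimal order at the midpoint of an edge of $K$. The order can then respond to the inventory by moving along that edge, which merges the two hinges.

**Lemma 3.3.** *Let $u,u'$ be the vectors of two listed hinges. Let $a=e_i$ or $a=e_i-e_j$, and let $v=\alpha u+\alpha'u'$ with $|\alpha|,|\alpha'|\le1$ and $v\cdot a=0$. Suppose that for every $w\perp v$ there is $\lambda$ with*

$$w+\lambda a\perp u,u'\qquad\text{and}\qquad\|w+\lambda a\|_\infty\le\|w\|_\infty .$$

*Then prepending one period creates a hinge with vector $\omega v$ and carries all listed hinges with factor $\omega$.*

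We use four cases of this lemma, in which $\{i,j,l\}=\{1,2,3\}$ and $|\theta|,|\theta'|\le1$. The last column verifies the hypothesis on $w$.

| Rule | $u$ | $u'$ | $a$ | $v$ | $w+\lambda a$ |
|---|---|---|---|---|---|
| 1 | $e_i$ | $e_j$ | $e_i-e_j$ | $e_i+e_j$ | $w_le_l$ |
| 2 | $e_i+e_j$ | $e_i+e_l$ | $e_j-e_l$ | $2e_i+e_j+e_l$ | $w_i(e_i-e_j-e_l)$ |
| 3 | $2e_i+e_j+e_l$ | $e_l$ | $e_l$ | $e_i+\frac12e_j$ | $w_ie_i+w_je_j$ |
| 4 | $e_i-\theta e_j$ | $e_j-\theta'e_l$ | $e_j$ | $e_i-\theta\theta'e_l$ | $w_l(\theta\theta'e_i+\theta'e_j+e_l)$ |

The pairs $(\alpha,\alpha')$ are $(1,1)$, $(1,1)$, $(\frac12,-\frac12)$ and $(1,\theta)$. The starting hinges come from the kinks of the holding and backlog costs.

**Lemma 3.4.** *For every $n\ge1$, prepending $n$ periods creates hinges with vectors $ne_1,ne_2,ne_3$ and carries all listed hinges with factor $\omega$.*

### 3.3 Repeated Squaring

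A *lever* of type $(i,j)$, ratio $\theta$ and strength $s>0$ is a hinge with vector $s(e_i-\theta e_j)$, where $0<|\theta|\le1$. Rules 1–3 produce a lever of ratio $-1/2$, and Rule 4 multiplies ratios.

**Lemma 3.5.** *Let $k,n\ge1$, and let a tail have at most two listed hinges. Prepending $n+5k+4$ periods creates a lever of any prescribed type, with ratio $2^{-2^k}$ and strength $n\omega^{5k+4}$. The listed hinges are carried with factor $\omega^{5k+5}$.*

This lever is weak. However, Rule 4 uses only a fraction $|\theta|$ of its second input. Combining a weak lever with a fresh lever of small ratio can therefore increase its strength.

**Lemma 3.6.** *Let $k\ge1$, and let a tail have at most one listed hinge. Prepending $O(k)$ periods carries this hinge and creates a lever of type $(1,2)$, ratio $1/M$ and strength $4k/\omega$. Here $M$ is an integer with $2^k\le\log_2M\le2^k+O(k)$. Both $M$ and the sequence of operations depend only on $k$.*

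### 3.4 From Levers to Marginal Values

One more period turns a change of order $\theta$ in the distribution into a change of order $s$ in the marginal value.

**Lemma 3.7.** *Let a tail have a lever of type $(1,2)$, ratio $\theta>0$ and strength $s$. Apply Lemma 3.2 with $A$ consisting of this lever, and possibly of one hinge with vector $0$. For $|\xi|\le1/2$, prepend a period with distribution $\mathcal P_{\mu(\xi)}$, where*

$$\mu(\xi)=(L/2,\ \xi\omega s\theta,\ L/2).$$

*Put $x=y_0-2e_2$. For $\zeta\ge0$ such that $(\zeta,\zeta/\theta,0)$ is small,*

$$V'(x+\zeta e_1)-V'(x)=\zeta\,(L/2+\xi\omega s),$$

*and the unique optimal order at $x+\zeta e_1$ is $(2+\zeta/\theta)e_2$.*

Theorems 2.1 and 2.2 follow by taking $\xi=\pm1/2$ (Appendix E). For Theorem 2.3, we let $\xi$ encode the number of solutions of a knapsack constraint (Appendix F).

## 4 A First Order Analysis for Several Products

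We first treat finitely supported demands, and remove this restriction in Appendix J. We measure slopes in the norm

$$\|\pi\|_\diamond=\sum_i|\pi_i|+\sum_{i<j}|\pi_i-\pi_j|,$$

which satisfies $\|\pi\|_\infty\le\|\pi\|_\diamond\le d^2\|\pi\|_\infty$. For convex $F,G$, let $\mathrm{dist}(F,G)$ be the Lipschitz constant of $F-G$ with respect to the dual norm. Directional derivatives are support functions of subdifferentials. So $\mathrm{dist}(F,G)$ is also the supremum over $x$ of the Hausdorff distance between $\partial F(x)$ and $\partial G(x)$ in $\|\cdot\|_\diamond$.

We call $\pm e_i$ and $e_i-e_j$ ($i\ne j$) the *roots*. A polyhedral convex function is *$\mathcal A$-regular* if each of its subdifferentials can be defined by linear inequalities with normals in $\mathcal A$.

**Lemma 4.1.** *All $W_t$ and $U_t$ are $\mathcal A$-regular, for a set $\mathcal A$ that depends only on $d$ and $T$. If $d\le2$, then $\mathcal A$ is the set of roots, and we put $\Delta=1$. If $d\ge3$, then $\mathcal A=\{a\in\mathbb Z^d:0<\|a\|_\infty\le\Delta\}$ with $\Delta=2^{2^{O_d(T)}}$.*

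The lemma applies to the SAA functions too. It gives the following extension of (F1).

**Lemma 4.2.** *We have $\mathrm{dist}(\hat V_t,V_t)\le\kappa\,\mathrm{dist}(\hat U_t,U_t)$, where $\kappa=1$ if $d\le2$, and $\kappa=d^2(2d\Delta)^{2d}$ otherwise.*

To bound the sampling error in one period, we sparsify $W_t$ by restricting its slopes to a grid. Let $\hat{\mathbb E}$ denote the empirical mean.

**Lemma 4.3.** *There is a constant $C_d'$ with the following property. Let $0<\alpha\le\Lambda$, $0<\delta'\le1/2$ and $N\ge C_d'(\Lambda/\alpha)^2\log(2\Delta\Lambda/(\alpha\delta'))$. Then, with probability at least $1-\delta'$,*

$$\mathrm{dist}\big(\hat{\mathbb E}\,W_t(\cdot-D_t),\,U_t\big)\le\alpha .$$

Theorem 2.4 follows from these lemmas by backward induction.

## 5 Conclusion

The polynomial, distribution-free guarantee of [CS19] for marginal values extends to two products with a shared capacity and no further. For every fixed $d\ge3$, with unit costs and fixed accuracy and confidence, the worst-case sample complexity is $2^{2^{\Theta(T)}}$.

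Our results do not show that near-optimal policies are hard to learn. In fact, our two hard instances have a common optimal policy from $x$. They show that a polynomial, distribution-free policy guarantee for three products cannot be obtained from uniform accuracy of the derivatives. We leave open whether the lower bound holds for identically distributed demands, and whether (A) and (B) can hold together.

## A Proof of Lemma 3.2

Put $\bar y_j=(4j+4)H\mathbf 1$ for $0\le j\le r$. We use two kinds of demand vectors:

- *ordinary atoms*, namely $\bar y_j-z_j$ for $1\le j\le r$, and $\bar y_0-z_j$ for $j\in A$;
- *tuning atoms*, namely $\bar y_0-2H\sigma$ for $\sigma\in\{\pm1\}^3$.

All of them lie in $[2H,45H]^3$. Let $P=(r+|A|)p\le1/24$.

**Variant A.** Take $y_j=\bar y_j$. Each ordinary atom has probability $p$. The tuning atom $\sigma$ has probability $(1-P)\prod_i\frac{1+\sigma_i\tau_i}2$, where $\tau\in[-1,1]^3$ is to be chosen.

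Let $\|w\|_\infty\le1$. Starting from $y_0+w$:

- the atom $\bar y_0-z_j$ leads to $z_j+w$;
- the other $r$ ordinary atoms lead to the far region with sign $-\mathbf 1$;
- the tuning atom $\sigma$ leads to the far region with sign $\sigma$.

Average the hinge inequalities and the subgradient inequalities given by (3.1). These hold for all $w$, and they give (i) with

$$\mu=p\sum_{j\in A}m_j-rpL\mathbf 1+(1-P)L\tau.\tag{A.1}$$

We solve (A.1) for $\tau=\tau(\mu)$. Since $\|\mu\|_\infty\le L/2$,

$$\|\tau(\mu)\|_\infty\le5/7,\qquad\|\tau(\mu)-\tau(\mu')\|_\infty\le2\|\mu-\mu'\|_\infty/L.\tag{A.2}$$

Starting from $y_j+w$ with $j\ge1$, the atom $\bar y_j-z_j$ leads to $z_j+w$. Every other atom leads to a far region, which has sign $\mathbf 1$ for all tuning atoms. So $U$ has a hinge $(y_j,\mu_j,pu_j)$, where

$$\mu_j=pm_j+(\text{a vector depending only on }j,r,|A|,L).\tag{A.3}$$

Every coordinate of $\mu_j\pm pu_j$ is at least $(1-P)L-PL>0$. As $\omega\le p$, this proves (ii).

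**Variant B.** We use the product of the three marginals of the distribution above. That is, each coordinate independently draws either the label of an ordinary atom, with probability $p$ each, or a tuning sign $\sigma_i$, with probability $(1-P)(1+\sigma_i\tau_i)/2$.

Then $U$ is a weighted sum of finitely many translates of $W$, one for each triple of draws. The translates do not depend on $\tau$, and the weights are affine in each $\tau_i$. Three equal ordinary labels give that ordinary atom, with weight $p^3=\omega$. Three signs give a tuning atom, and these have total weight $Q=(1-P)^3\ge7/8$.

Let $E$ be the subspace orthogonal to all $u_j$ with $j\in A$. A polyhedral function restricted to $\bar y_0+E$ is locally affine on a relatively open dense set. Choose a rational $w_0\in E$, close to $0$, such that every translate is affine on a neighborhood of $y_0=\bar y_0+w_0$ within $\bar y_0+E$. This choice does not depend on $\tau$.

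For $j\in A$, the triple $(z_j+w_0,m_j,u_j)$ is again a hinge, because the hinge inequality is tight at $w_0$ and $u_j\cdot w_0=0$. We use it for the three equal labels of $\bar y_0-z_j$, and we use (3.1) for the tuning atoms. For every other translate we fix a subgradient at $y_0$. Its subgradient inequality is tight for small $w\in E$, since the translate is affine there.

Summing gives (i) with $\mu=QL\tau+g(\tau)$, where $g$ is affine in each $\tau_i$ and $\|g\|_\infty\le L/8$ on $[-1,1]^3$. It follows that every partial derivative of $g$ is at most $L/8$ in absolute value. Hence

$$\tau\mapsto\frac{\mu-g(\tau)}{QL}$$

maps $[-5/7,5/7]^3$ into itself and is a contraction with constant $3/7$ in $\|\cdot\|_\infty$. Its fixed point $\tau(\mu)$ satisfies (A.2).

For (ii), choose $y_j$ near $\bar y_j$ in the same way, with $E=u_j^\perp$. This gives a hinge $(y_j,\mu_j,\omega u_j)$, and each coordinate of $\mu_j\pm\omega u_j$ is at least $QL-(1-Q)L>0$.

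**Part (iii).** In both variants, the demand is a function of three independent signs with means $\tau_i$ and of randomness that does not depend on $\tau$. By data processing, the bound $\mathrm{KL}\le\chi^2$, and (A.2),

$$\mathrm{KL}(\mathcal P_\mu\|\mathcal P_{\mu'})\le\sum_i\frac{(\tau_i-\tau_i')^2}{1-\tau_i'^2}\le3\cdot\frac{49}{24}\cdot\frac{4\|\mu-\mu'\|_\infty^2}{L^2}\le\frac{25\|\mu-\mu'\|_\infty^2}{L^2}.\qquad\square$$

## B Proofs of Lemmas 3.3 and 3.4

We first show how hinges are carried. Let $(y,m,u)$ be a hinge of $U$ with $m\pm u\ge0$ and $y\ge\mathbf 1$. For every $q\in K$,

$$U(y+w+q)\ge U(y)+(m\pm u)\cdot(w+q)\ge U(y)+(m\pm u)\cdot w.$$

Since $V'\le U$, the triple is also a hinge of $V'$. The norm $\|\cdot\|_1$ is affine on the unit cube around $y$, so

$$(y,\,m+\mathbf 1,\,u)\text{ is a hinge of }W'.\tag{B.1}$$

Thus every period from Lemma 3.2 carries all listed hinges with factor $\omega$.

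**Lemma 3.3.** Apply Lemma 3.2 with the two given hinges in $A$. Note that $\|\omega v\|_\infty\le2\omega L<L/4$.

- If $a=e_i$, take $\mu=\frac L2(\mathbf 1-e_i)$ and $q_0=2e_i$. Coordinate $i$ of $\mu\pm\omega v$ is zero, and the others are positive.
- If $a=e_i-e_j$, take $\mu=-\frac L2(e_i+e_j)$ and $q_0=2e_i+2e_j$. Coordinates $i$ and $j$ of $\mu\pm\omega v$ are equal, negative, and smaller than the third.

In both cases $\mu\cdot a=0$, the order $q_0$ minimizes $(\mu\pm\omega v)\cdot q$ over $K$ for both signs, and $q_0+\lambda a\in K$ for $|\lambda|\le2$.

Put $z=y_0-q_0$. Since $|v\cdot w|\le|u\cdot w|+|u'\cdot w|$, part (i) gives, for all $w$ and all $q\in K$,

$$U(z+w+q)\ge U(y_0)+(\mu\pm\omega v)\cdot(w+q-q_0)\ge U(y_0)+(\mu\pm\omega v)\cdot w.$$

Now let $w\perp v$ be small, and take $\lambda$ from the hypothesis. Then $|\lambda|\le2\|w\|_\infty\le2$, so the order $q_0+\lambda a$ is feasible. Its cost is $U(y_0+w+\lambda a)=U(y_0)+\mu\cdot w$. Hence $(z,\mu,\omega v)$ is a hinge of $V'$. As $z\ge\mathbf 1$, the triple $(z,\mu+\mathbf 1,\omega v)$ is a hinge of $W'$. $\square$

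**Lemma 3.4.** Prepend one period from Lemma 3.2, with $A=\emptyset$ and $\mu=0$. Then prepend $n-1$ periods with zero demand. In a zero-demand period $U=W$, so by (B.1) the listed hinges are carried with no further loss.

Let $L,H$ refer to the original tail, and let $W^{(\ell)}$ be the function $W$ after $\ell$ new periods. We claim that, for each product $j$,

$$W^{(\ell)}(x)=\ell\|x\|_1-L\mathbf 1\cdot x+\text{const}\quad\text{on }\{x\le H\mathbf 1,\ x_j\le-4\ell\}.$$

The first new period has demands at least $2H\mathbf 1$. By (3.1), its function $U$ equals $-L\mathbf 1\cdot y+\text{const}$ for $y\le H\mathbf 1$. In the $\ell$-th new period, $U$ is $(L+\ell-1)$-Lipschitz, so no order saves more than $4(L+\ell-1)$. By induction, the order $4e_j$ saves exactly this amount on the stated set. This proves the claim.

Now let $z=-(4n+1)(\mathbf 1-e_i)$. For $\|w\|_\infty\le1$, the claim shows that $W^{(n)}(z+w)$ is an affine function of $w$ plus $n|w_i|$. By convexity, this expression is a lower bound for all $w$. So there is a hinge at $z$ with vector $ne_i$. $\square$

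## C Proofs of Lemmas 3.5 and 3.6

**Lemma 3.5.** Apply Lemma 3.4, and keep its three hinges in the list. After $\ell$ further applications of the rules, every new hinge is $n\omega^\ell$ times a vector of the form shown in the table. The rules therefore apply with this common factor.

Rule 1 twice, Rule 2 and Rule 3 give a lever of ratio $-1/2$ in four periods. Write $(i,j,\theta)$ for a lever of type $(i,j)$ and ratio $\theta$. The following five periods square the ratio.

1. Rule 1 gives $(j,l,-1)$.
2. Rule 4 on $(i,j,\theta)$ and $(j,l,-1)$ gives $(i,l,-\theta)$.
3. Rule 1 gives $(j,i,-1)$.
4. Rule 4 on $(j,i,-1)$ and $(i,l,-\theta)$ gives $(j,l,\theta)$.
5. Rule 4 on $(i,j,\theta)$ and $(j,l,\theta)$ gives $(i,l,\theta^2)$.

We repeat this $k$ times and discard the intermediate hinges before each repetition. No application then involves more than $2+3+5=10$ hinges. The final type can be prescribed through the initial labels. $\square$

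**Lemma 3.6.** Lemma 3.5 with $n=1$ gives a lever of ratio $2^{-2^k}$ and strength $\omega^{5k+4}$. We then double its strength in rounds.

Suppose the current lever has type $(j,l)$, ratio $\theta$ and strength $s$. Apply Lemma 3.5 with $11$ in place of $k$ and with $n=\lceil2s\omega^{-60}\rceil$. This creates a fresh lever of type $(i,j)$, ratio $\theta_0=2^{-2048}$ and strength at least $s'=2s/\omega$.

The current lever is carried with factor $\omega^{60}=2^{-1620}$. Its strength $2^{-1620}s$ exceeds $\theta_0s'=2^{-2020}s$. Hence

$$s'(e_i-\theta_0\theta e_l)=s'(e_i-\theta_0e_j)+\theta_0s'(e_j-\theta e_l)$$

combines the two hinge vectors with coefficients in $[0,1]$. Lemma 3.3, with the direction and displacement of Rule 4, gives a lever of type $(i,l)$, ratio $\theta_0\theta$ and strength $\omega s'=2s$.

After $O(k)$ rounds the strength reaches $4k/\omega$, and we reduce it to exactly this value. A round uses $O(1+s)$ periods. The values of $s$ form a geometric sequence with sum $O(k)$, so the total is $O(k)$ periods. Each round adds $2048$ to $\log_2M$. We choose the initial type so that the final type is $(1,2)$. $\square$

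## D Proof of Lemma 3.7

Let $u=s(e_1-\theta e_2)$ and

$$\pi=\mu(\xi)+\xi\omega u=(L/2+\xi\omega s,\ 0,\ L/2).$$

Since $s\le L$, the vector $\mu(\xi)$ is admissible in Lemma 3.2, and $\pi_1>0$. Since $|\xi|\le1/2$, part (i) gives

$$U(y_0+w)\ge U(y_0)+\pi\cdot w+\tfrac\omega2|u\cdot w|,$$

with equality for small $w\perp u$. The order $q$ at $x+\zeta e_1$ corresponds to $w=\zeta e_1+q-2e_2$. Its cost is therefore at least

$$U(y_0)+\pi_1\zeta+\pi_1q_1+\pi_3q_3+\tfrac{\omega s}2\,\big|\zeta+q_1-\theta(q_2-2)\big|.$$

The last three terms are nonnegative, and they all vanish only at $q=(2+\zeta/\theta)e_2$. This order is feasible and gives $w=(\zeta,\zeta/\theta,0)$, where equality holds. $\square$

## E Proofs of Theorems 2.1 and 2.2

Multiplying all demands, inventories and the capacity by $S>0$ multiplies optimal costs and orders by $S$. It does not change slopes or probabilities.

**Theorem 2.1.** Choose $C_0$ so that Lemmas 3.6 and 3.7 together use at most $C_0k$ periods, and let $k=\lfloor T/C_0\rfloor$. Start from a tail with zero demands, of the length that makes the final horizon $T$. Apply Lemma 3.6, and then Lemma 3.7 with $\xi=\pm1/2$. Here $\theta=1/M$ and $\omega s=4k$.

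In Variant A, scale by $S=M$. The value $\zeta=1/M$ is allowed in Lemma 3.7, so

$$\mathrm{MV}(Sx)=L/2\pm2k.\tag{E.1}$$

Each period multiplies the required $H$ by at most $64$. All the scaled data are therefore at most $4\cdot64^TM$, which gives (A).

In Variant B, scale by an integer $S$ that clears all denominators and makes $\zeta=1/S$ allowed. Then (E.1) holds again, and (B) holds by construction.

By Lemma 3.2(iii) and $s\le L$, the two distributions of $D_1$ have divergence at most $25\omega^2\theta^2\le M^{-2}$. All other periods are identical. Suppose an algorithm uses at most $N$ samples of $D_1$ and has error at most $k$ with probability at least $1-\delta$. Comparing its output with $L/2$ identifies the instance with error probability at most $\delta$.

The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $\mathcal E$. Hence $2\delta\ge\frac12e^{-N/M^2}$, which is the stated bound. Take $c=1/(2C_0)$. $\square$

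**Theorem 2.2.** Use Variant A and start from the empty tail. Apply Lemma 3.5 with $n=1$, and then Lemma 3.7 with $\xi=\pm1/2$. This uses $5k+6$ periods, and $\theta=1/M$.

By (A.1), the two distributions differ only in $\tau_2$, and their probability vectors are at $\ell_1$ distance

$$(1-P)|\tau_2-\tau_2'|=\omega s\theta/L.$$

Since $W$ is $L$-Lipschitz, the difference of the two functions $U_1$ is $\eta$-Lipschitz with $\eta=\omega s\theta$. Scale by $M$. By Lemma 3.7, the marginal values differ by $\omega s=M\eta$, and the two optimal orders in each instance are $2Me_2$ and $3Me_2$. $\square$

## F Proof of Theorem 2.3

Let $a_1,\dots,a_n,R$ be positive integers, and let $X_1,\dots,X_n$ be independent fair bits. Computing $f=\mathbb P[\sum_ta_tX_t\le R]$ is $\#\mathbf P$-hard. The same problem is used in [HKM+09, CS19]. We work in Variant A.

**A tail with a slope that encodes $f$.** Let $\bar a=2\sum_ta_t$, and let $Y$ be an independent bit with $\mathbb P[Y=0]=\beta$. The tail has $n+1$ periods, and only product 2 has demand. This demand is $2a_tX_t$ in period $t\le n$, and $\bar a+(2R+2)Y$ in the last period.

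Consider starting inventories within sup-distance 1 of

$$z=(-4n-5,\ \bar a+2R+1,\ -4n-5).$$

An ordered unit saves at most 1 in each remaining period. Ordering $4e_1$ in every period attains this saving, so it is optimal. The inventory of product 2 stays nonnegative through period $n$. It ends nonnegative if $Y=0$ and $\sum_ta_tX_t\le R$, and nonpositive otherwise.

Thus $W$ is affine on this cube, with slope $n+2\beta f$ in coordinate 2. This is a hinge with vector $0$, which we call the *marker*.

**Amplification.** Apply Lemma 3.6, carrying the marker. The marker never belongs to $A$, so the new distributions can be computed without knowing $f$. By (A.3) and (B.1), its final slope is

$$m^\circ+2\beta\varphi fe_2,$$

where $m^\circ$ is known and $\varphi\ge2^{-O(k)}$ depends only on $k$.

Suppose we know $f_0$ with $|f-f_0|\le\varepsilon$, where $2^{-n-1}\le\varepsilon\le1$. Prepend the period of Lemma 3.7, with the lever and the marker in $A$. Compute $\tau$ from (A.1) for the target $\mu(0)$, using $f_0$ in place of $f$. This is exactly the $\tau$ that (A.1) gives for the true $f$ and the target $\mu(\xi)$, where

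$$\xi=\beta G(f-f_0),\qquad G=\frac{2p\varphi M}{4k}\ge2^{2^k-O(k)}.$$

Choose the least $k\ge2$ with $G\ge2^n$, so that $2^k=O(n)$. Put $\beta=1/(2G\varepsilon)\le1$. Then $|\xi|\le1/2$, so Lemma 3.7 applies. After scaling by $M$, the marginal value is $L/2+4k\xi$.

An estimate within 1 determines $\xi$ within $1/8$, and hence $f$ within $\varepsilon/4$. Rounding to a multiple of $\varepsilon/2$ gives a new $f_0$ with error at most $\varepsilon/2$. Starting from $f_0=0$ and $\varepsilon=1$, we need $n+2$ calls to determine $f$, which is a multiple of $2^{-n}$.

Each instance has $O(n)$ periods and a bounded number of atoms per period. Since $\log M=O(n)$, formulas (A.1), (A.3) and (B.1) produce all its data in polynomial time. $\square$

## G Proof of Lemma 4.1

The subdifferentials of $c_t$ are boxes. Those of $W_t$ and $U_t$ are Minkowski sums of multiples of such boxes and of subdifferentials of $V_{t+1}$. Every edge of a Minkowski sum is parallel to an edge of a summand. Moreover, if $q$ is an optimal order at $x$, then

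$$\partial V_t(x)=\partial U_t(x+q)\cap\{\pi:\pi\cdot q\le\pi\cdot q'\text{ for all }q'\in K_t\}.\tag{G.1}$$

The cone in (G.1) is defined by root normals, because differences of vertices of $K_t$ are multiples of roots.

The case $d=1$ is immediate. For $d=2$, a polytope is defined by root normals exactly when its edges are parallel to $e_1$, $e_2$ or $e_1+e_2$. Both sums and intersections therefore preserve this class.

For $d\ge3$, put $\phi(s)=(ds)^d$. Cramer's rule gives two facts.

- A polytope defined by integer normals with entries bounded by $s$ has integer edge directions with entries bounded by $\phi(s)$.
- A polytope with integer edge directions bounded by $s\ge1$ is defined by integer normals bounded by $\phi(s)$. If it is not full-dimensional, add $\varepsilon[0,1]^d$ and let $\varepsilon\to0$.

So each period changes the bound $s$ on edge directions to at most $\phi(\phi(s))$. Starting from $s=1$ gives $\Delta=2^{2^{O_d(T)}}$. $\square$

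## H Proof of Lemma 4.2

The functions $W_t$ and $U_t$ differ from $\sum_{s\ge t}c_s$ by bounded functions. Their conjugates therefore have as domain the full-dimensional box

$$\mathcal Q=\prod_i\Big[-\sum_{s\ge t}b_{s,i},\ \sum_{s\ge t}h_{s,i}\Big].$$

The conjugate $F^*$ of a polyhedral function $F$ is affine on each of the finitely many sets $\partial F(x)$, and these sets cover its domain.

Fix a finite spanning set of linear forms on $\mathbb R^n$. Call $u,v$ *conformal* if $a(u)a(v)\ge0$ for every form $a$. Every vector is a sum of at most $n$ pairwise conformal *elementary* vectors, meaning vectors on which $n-1$ linearly independent forms vanish. To see this, apply Carathéodory's theorem to a closed chamber of the arrangement that contains the vector.

**Claim H.1.** *Let $f$ be a polyhedral convex function. Suppose that its domain is a finite union of full-dimensional polyhedra whose facet normals are among the forms, and that $f$ is affine on each of them. If $u,v$ are conformal and $z,\ z+u+v\in\mathrm{dom}f$, then*

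$$f(z+u)+f(z+v)\le f(z)+f(z+u+v).$$

*Proof.* On the parallelogram spanned by $u,v$ at $z$, each form lies between its values at $z$ and at $z+u+v$. So the parallelogram lies in the domain. In the interior of the domain, the gradient of $f$ jumps in the normal direction across each wall. The distributional Hessian is thus $\sum_aaa^\top\nu_a$, with nonnegative measures $\nu_a$, and $\partial_u\partial_vf\ge0$. Mollifying and integrating proves the inequality for interior parallelograms. The general case follows by contracting toward an interior point and using continuity. $\square$

Let $\eta=\mathrm{dist}(\hat U_t,U_t)$. Fix $x$ and $\hat\pi\in\partial\hat V_t(x)$, and let $\hat q$ be an optimal SAA order at $x$. By (G.1), we have $\hat\pi\in\partial\hat U_t(x+\hat q)$, and $\hat q$ minimizes $\hat\pi\cdot q$ over $K_t$. Choose $\hat\nu$ with $\|\hat\nu\|_\diamond\le\eta$ and $\hat\pi-\hat\nu\in\partial U_t(x+\hat q)$. Define

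$$f(\pi,\nu)=U_t^*(\pi-\nu)+\max_{q\in K_t}(-\pi\cdot q)-x\cdot\pi.$$

We have $f(\pi,0)=V_t^*(\pi)-x\cdot\pi$, so the minimizers of $f(\cdot,0)$ form $\partial V_t(x)$. Also, $\hat\pi$ minimizes $f(\cdot,\hat\nu)$, because it minimizes both

$$U_t^*(\pi-\hat\nu)-(x+\hat q)\cdot\pi\qquad\text{and}\qquad\max_{q\in K_t}\pi\cdot(\hat q-q).$$

By Lemma 4.1, Claim H.1 applies to $f$ with the forms $a\cdot\pi$, $a\cdot(\pi-\nu)$ and $a\cdot\nu$, for $a\in\mathcal A$.

We next show that every elementary vector $(\pi,\nu)$ with $\nu\ne0$ satisfies

$$\|\pi\|_\diamond\le\kappa\|\nu\|_\diamond.\tag{H.1}$$

For $d\ge3$, it is a multiple of an integer vector with entries at most $(2d\Delta)^{2d}$, which gives (H.1). For $d\le2$, the inequality is clear if $\pi=0$ or $\pi=\nu$, and these cases cover $d=1$.

In the remaining case, $d=2$ and the vectors $\pi,\pi-\nu,\nu$ are all nonzero. Three independent forms vanish, so each of these vectors lies on one of the lines spanned by $e_1$, $e_2$ and $e_1+e_2$. If two shared a line, then all three would, and the forms would be dependent. So they lie on distinct lines. Up to scaling, the only linear relation among the three generators has coefficients $\pm1$, and each generator has norm 2. Thus $\|\pi\|_\diamond=\|\nu\|_\diamond$.

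Take $\pi_0\in\partial V_t(x)$, and decompose $(\hat\pi-\pi_0,\hat\nu)$ into conformal elementary vectors. Let $(v,0)$ be the sum of those with zero second component, and let $(u,\hat\nu)$ be the sum of the rest. Claim H.1 gives

$$f(\pi_0+u,\hat\nu)+f(\pi_0+v,0)\le f(\pi_0,0)+f(\hat\pi,\hat\nu).$$

Since $\hat\pi$ minimizes $f(\cdot,\hat\nu)$, we conclude that $\pi_0+v\in\partial V_t(x)$.

The second components are conformal with respect to the roots, so their norms add up to $\|\hat\nu\|_\diamond$. By (H.1),

$$\|\hat\pi-(\pi_0+v)\|_\diamond=\|u\|_\diamond\le\kappa\eta.$$

Exchanging the original and SAA problems gives the other half of the Hausdorff bound. $\square$

## I Proof of Lemma 4.3

Put $\eta=\alpha/(3d^3(d\Delta)^d)$ and

$$\tilde W(x)=\max_{\pi\in\mathcal Q\cap\eta\mathbb Z^d}\{\pi\cdot x-W_t^*(\pi)\}.$$

This is a maximum of $J\le(1+2\Lambda/\eta)^d$ affine functions. We first show that $\mathrm{dist}(\tilde W,W_t)\le\alpha/3$, by the proximity argument of [CGST86].

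Fix $x$, and let $f(\pi)=W_t^*(\pi)-x\cdot\pi$. Let $\pi$ be any minimizer of $f$, and let $\pi'$ be any minimizer on the grid. Write $\pi'-\pi=\eta\sum_{\ell\le d}\lambda_\ell g_\ell$, where $\lambda_\ell\ge0$ and the $g_\ell$ are integer vectors, conformal with respect to $\mathcal A$, with entries at most $(d\Delta)^d$. Put

$$u=\eta\sum_\ell\lfloor\lambda_\ell\rfloor g_\ell,\qquad v=\pi'-\pi-u.$$

Then $\|v\|_\diamond\le\alpha/3$, and $\pi+v=\pi'-u$ is a grid point. Claim H.1 gives $f(\pi+u)+f(\pi+v)\le f(\pi)+f(\pi')$. So $\pi+u$ is a minimizer within $\alpha/3$ of $\pi'$, and $\pi+v$ is a grid minimizer within $\alpha/3$ of $\pi$. Since $\partial\tilde W(x)$ is the convex hull of the grid minimizers, the bound follows.

Averaging over translations does not increase $\mathrm{dist}$. It therefore suffices to bound the sampling error for $\tilde W$ by $\alpha/3$. Let $g(x)\in[-\Lambda,\Lambda]^d$ be the maximizing slope at $x$, with ties broken in a fixed order. That error is at most

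$$\sup_y\big\|(\hat{\mathbb E}-\mathbb E)\,g(y-D_t)\big\|_\diamond.\tag{I.1}$$

For $N$ fixed samples, the values of $g(y-\cdot)$ are determined by the position of $y$ relative to at most $NJ^2$ hyperplanes. There are at most $(2NJ^2+1)^d$ such positions.

We use the standard consequence of symmetrization, Massart's finite class lemma and McDiarmid's inequality [SB14, Chapter 26]. A class of functions bounded by $\Lambda$, with at most $m$ restrictions to any $N$ points, has uniform deviation $O(\Lambda\sqrt{\log(2m/\delta')/N})$ with probability at least $1-\delta'$. A union bound over the $d$ coordinates shows that (I.1) is $O_d(\Lambda\sqrt{\log(NJ/\delta')/N})$. For the stated $N$, this is at most $\alpha/3$. $\square$

## J Proof of Theorem 2.4

Suppose first that the demands have finite support. Apply Lemma 4.3 in every period, with $\alpha=\gamma/(T\kappa^T)$ and $\delta'=\delta/T$. We have

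$$\hat U_t-U_t=\hat{\mathbb E}\,(\hat V_{t+1}-V_{t+1})(\cdot-D_t)+(\hat{\mathbb E}-\mathbb E)\,W_t(\cdot-D_t).$$

With probability at least $1-\delta$, Lemma 4.2 then gives, for all $t$,

$$\mathrm{dist}(\hat V_t,V_t)\le\kappa\big(\mathrm{dist}(\hat V_{t+1},V_{t+1})+\alpha\big).$$

Hence $\mathrm{dist}(\hat V_t,V_t)\le T\kappa^T\alpha=\gamma$. As $\|\cdot\|_\infty\le\|\cdot\|_\diamond$, the differences are $\gamma$-Lipschitz in the $\ell_1$ norm. For large enough $C_d$ we have $\Gamma\ge\max\{\kappa^T,\Delta\}$, so the stated $N$ suffices.

For general demands, choose finite-valued maps $g_n$ such that $g_n(D_t)\to D_t$ pointwise and in $L^1$. Apply them to the demands and to the samples. The cost of every policy is Lipschitz in the demands, so the original and SAA cost-to-go functions converge uniformly. By the reverse Fatou lemma, with probability at least $1-\delta$ the Lipschitz bounds hold for infinitely many $n$. On that event they also hold in the limit. $\square$
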